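\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fopt}{f^{OPT}}
\newcommand{\flazy}{f^{LAZY}}
\DeclareMathOperator{\supp}{supp}

\title{Restricted Smoothness Governs Lazy Greedy Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

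\begin{document}
\maketitle

\begin{abstract}
Greedy selection is often run lazily: marginal gains are cached, and only the largest cached value is recomputed. For submodular functions this loses nothing. We determine what it loses on the weakly submodular feature selection objectives of Elenberg, Khanna, Dimakis and Negahban. Suppose that lazy Forward Stepwise selection or lazy Orthogonal Matching Pursuit picks $k$ features and refreshes its whole cache $R$ times at equal intervals. Under restricted strong convexity and smoothness with condition number $\kappa>1$, the worst-case approximation ratio is $(1+o(1))\,\pi^2R/((\sqrt\kappa-1)^2\ln^2k)$ whenever $R=o(\ln^2k)$, and linear regression attains it. If smoothness is assumed only along coordinates, which is all that weak submodularity needs, the ratio is $\Theta(\min\{1,R^2/k\})$ for linear regression and $\Theta(R/k)$ for general objectives. The number of refreshes needed for a constant factor is therefore of order $\log^2k$, $\sqrt k$ and $k$ in the three settings.
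\end{abstract}

\section{Introduction}

Subset selection asks for $k$ of $p$ features on which a model fits as well as possible. Given an objective $l:\bbR^p\to\bbR$, such as a log-likelihood, the task is to compute
\begin{equation}\label{eq:opt}
\fopt=\max_{|\sfS|\le k}f(\sfS),\qquad\text{where}\quad f(\sfS)=\max_{\supp(\bbeta)\subseteq\sfS}l(\bbeta)-l(\mb 0).
\end{equation}
Das and Kempe~\cite{DK} proved that $f$ is weakly submodular for linear regression. Elenberg, Khanna, Dimakis and Negahban~\cite{EKDN} extended this to every $l$ that, on sparse vectors, is $m$-strongly concave and $\tilde M$-smooth along coordinates. With $\gamma=m/\tilde M$, their analysis gives the factor $1-e^{-\gamma}$ for both Forward Stepwise selection (FS) and Orthogonal Matching Pursuit (OMP). One of their stated aims was to make the tools of submodular optimization available in statistics.

Among the most widely used of these tools is Minoux's lazy evaluation~\cite{Minoux}. Each feature keeps the gain it had when it was last examined. The feature with the largest stored gain is examined again, and it is selected if it stays on top. For a submodular function, old gains are upper bounds on current ones, so the output is that of ordinary greedy selection. Weak submodularity gives no such bound. It compares gains measured at one set, whereas the cache holds gains measured at many different sets.

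We ask what lazy selection achieves under the assumptions of~\cite{EKDN}, and how often the cache must be refreshed to recover a constant factor. Let $R$ be the number of full refreshes, equally spaced and counting the initial one. Minoux's algorithm is the case $R=1$, and ordinary greedy selection is the case $R=k$. For fixed $\gamma\in(0,1)$ and $\kappa>1$, we find the following worst-case approximation ratios for both FS and OMP.
\begin{itemize}
\item If $l$ is $M$-smooth in all sparse directions and $\kappa=M/m$, the ratio is $\Theta(\min\{1,R/\ln^2k\})$. For $R=o(\ln^2k)$ it equals
\[
(1+o(1))\,\frac{\pi^2R}{(\sqrt\kappa-1)^2\ln^2k}\,.
\]
\item For linear regression with only $\gamma$ bounded below, the ratio is $\Theta(\min\{1,R^2/k\})$.
\item For general objectives with only $\gamma$ bounded below, the ratio is $\Theta(R/k)$.
\end{itemize}
In the first two cases the full guarantee $1-e^{-\gamma}-o(1)$ returns once $R\gg\ln^2k$ and $R\gg\sqrt k$, respectively.

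To our knowledge, the only guarantee previously available for Minoux's algorithm on these objectives was the factor $\gamma/k$ earned by its first step. Restricted smoothness improves this to order $1/\log^2k$. No restricted isometry constant, however small, improves it to a constant. The results also separate classes of objectives that have the same bound on the submodularity ratio. In particular, the passage from linear regression to general objectives costs nothing for ordinary greedy selection, but it raises the number of refreshes needed from $\sqrt k$ to $k$.

\paragraph{Related Work}
Lazy evaluation was introduced in~\cite{Minoux} and popularized in~\cite{CELF}. It has been used as a heuristic for variable selection with a non-submodular objective~\cite{Zocco}. Conditions that limit the growth of each individual marginal gain~\cite{BZC,KSCT} would control cached values directly, but they can fail for a well-conditioned regression on two features~\cite[Example 3.2]{TW}.

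Other ways of saving evaluations do have guarantees. Stochastic greedy~\cite{Lazier} extends to weakly submodular functions~\cite{Khanna}. Under restricted smoothness, so do methods that select many features from one set of scores~\cite{Sakaue,Fujii}. These methods only compare gains measured at a common set. Other classical arguments based on diminishing returns are known to fail under weak submodularity, namely streaming in adversarial order~\cite{Streak} and greedy selection under a matroid constraint~\cite{FW,ZFCQT}. Those results use abstract set functions and do not concern lazy evaluation.

Our squared logarithm is that of the Rademacher--Menshov inequality~\cite{Rademacher,Menshov}. See~\cite{Moricz} for versions that assume only bounded increments, and~\cite{CLS} for its constant. The inequality is closely tied to triangular truncation of matrices~\cite{KP}, whose norm is asymptotic to $\pi^{-1}\ln n$~\cite{ACN}. Our first hard instance adapts the classical extremal example, a moving logarithmic spike. Triangular truncation has also been used to analyze cyclic coordinate methods~\cite{Oswald,SunYe}. Our last hard instance adapts the convex envelope formula for smooth convex interpolation~\cite{ALM}.

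\section{Preliminaries}\label{sec:prelim}

Sets are written in sans serif, and vectors and matrices in bold. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\one_\sfS$ is the indicator vector of $\sfS$. We write $f(\sfS\mid\sfL)=f(\sfL\cup\sfS)-f(\sfL)$. The maximizer of $l$ among vectors supported on $\sfL$ is $\bbeta^{(\sfL)}$. Its gradient $\mb g^{(\sfL)}=\nabla l(\bbeta^{(\sfL)})$ vanishes on $\sfL$.

\begin{defin}[Restricted Strong Concavity and Smoothness, as in \cite{EKDN}]
For differentiable $l$, put $D_l(\mb x,\mb y)=l(\mb x)+\ip{\nabla l(\mb x)}{\mb y-\mb x}-l(\mb y)$. On a set $\Omega$ of pairs $(\mb x,\mb y)$, the function $l$ is $m$-strongly concave if $D_l\ge\frac m2\|\mb y-\mb x\|^2$, and $M$-smooth if $D_l\le\frac M2\|\mb y-\mb x\|^2$. The set $\Omega_s$ consists of the pairs of $s$-sparse vectors that differ in at most $s$ entries, and $\tilde\Omega_s$ of those that differ in at most one.
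\end{defin}

The algorithm will output $r$ features and be compared with the best $k$. Throughout, $l$ is $m$-strongly concave on $\Omega_{r+k}$ with $m>0$, and $\tilde M$-smooth on $\tilde\Omega_{r+k}$. Where stated, it is also $M$-smooth on $\Omega_{r+k}$, and then we take $\tilde M\le M$. We set
\[
\gamma=m/\tilde M,\qquad \kappa=M/m .
\]
Maximizing the quadratic bounds on $l$ around $\bbeta^{(\sfL)}$ gives the two inequalities behind Theorem~1 of~\cite{EKDN}. For $|\sfL|\le r$ and $|\sfS|\le k$, they read
\begin{equation}\label{eq:basic}
f(j\mid\sfL)\ge\frac{(g^{(\sfL)}_j)^2}{2\tilde M},\qquad f(\sfS\mid\sfL)\le\frac{\|\mb g^{(\sfL)}_\sfS\|^2}{2m}.
\end{equation}

\subsection{Linear Regression}
By linear regression we mean $l(\bbeta)=-\frac12\|\mb y-\mb X\bbeta\|^2$. Let $\mb P_\sfL$ be the orthogonal projection onto the span of the columns $\mb X_j$, $j\in\sfL$, and let $\bar{\mb X}_j=\mb X_j-\mb P_\sfL\mb X_j$ be the residual column. Then, for $j\notin\sfL$,
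\begin{equation}\label{eq:ls}
f(\sfL)=\tfrac12\|\mb P_\sfL\mb y\|^2,\qquad g^{(\sfL)}_j=\ip{\mb X_j}{\mb y-\mb P_\sfL\mb y},\qquad f(j\mid\sfL)=\frac{(g_j^{(\sfL)})^2}{2\|\bar{\mb X}_j\|^2}.
\end{equation}
With unit-norm columns we may take $\tilde M=1$, and $\gamma$ is then the smallest sparse eigenvalue of $\bSigma=\mb X^\top\mb X$. Any positive definite $\bSigma$ and any value of $\mb X^\top\mb y$ can be realized by some $\mb X$ and $\mb y$.

\subsection{Lazy Support Selection}
FS ranks features by the score $\sigma(j\mid\sfL)=f(j\mid\sfL)$. OMP ranks them by $\sigma(j\mid\sfL)=(g_j^{(\sfL)})^2/(2\tilde M)$, where the constant has no effect on the ranking. By~\eqref{eq:basic}, both scores vanish when $g_j^{(\sfL)}=0$, and both satisfy
\begin{equation}\label{eq:score}
\frac{(g_j^{(\sfL)})^2}{2\tilde M}\le\sigma(j\mid\sfL)\le f(j\mid\sfL).
\end{equation}
All of our results hold for either score. Algorithm~\ref{alg:lazy} runs $R$ rounds and selects $T$ features in each, so $r=RT\le p$. We call $u_j$ the \emph{key} of feature $j$, and we write $\flazy$ for the value of the output.

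\begin{algorithm}[ht]
\caption{Lazy Selection with $R$ Refreshes}\label{alg:lazy}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} number of rounds $R$, round length $T$, score $\sigma$
\STATE $\sfL\gets\emptyset$
\FOR{$i=1,\dots,R$}
\STATE $u_j\gets\sigma(j\mid\sfL)$ for all $j\notin\sfL$ \hfill (refresh)
\WHILE{$|\sfL|<iT$}
\STATE $s\gets$ a feature outside $\sfL$ with the largest key
\STATE $u_s\gets\sigma(s\mid\sfL)$ \hfill (examine $s$)
\STATE {\bfseries if} $u_s\ge u_j$ for all $j\notin\sfL$ {\bfseries then} $\sfL\gets\sfL\cup\{s\}$
\ENDWHILE
\ENDFOR
\RETURN $\sfL$
\end{algorithmic}
\end{algorithm}

\section{Approximation Guarantees}\label{sec:guarantees}

We begin with a form of weak submodularity in which each feature may be scored at a different point of a chain. All proofs are in Section~\ref{sec:proofs}. Let
\[
\Lambda(n)=\frac{\ln n}{\pi}+2 .
\]

\begin{theorem}[Weak Submodularity with Stale Scores]\label{thm:stale}
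Let $l$ be $M$-smooth on $\Omega_{r+k}$. Let $\sfL_0\subseteq\dots\subseteq\sfL_n$ with $n\ge1$ and $|\sfL_n|\le r$, and let $\sfS$ be disjoint from $\sfL_n$ with $|\sfS|\le k$. For every choice of times $t(j)\in\{0,\dots,n\}$,
\[
\sqrt{f(\sfS\mid\sfL_n)}\le\sqrt{\frac1\gamma\sum_{j\in\sfS}\sigma(j\mid\sfL_{t(j)})}+(\sqrt\kappa-1)\,\Lambda(n)\sqrt{f(\sfL_n)-f(\sfL_0)} .
\]
\end{theorem}

For a constant chain the last term vanishes, and we recover the bound $\gamma$ on the submodularity ratio from~\cite{EKDN}. In general, the cache can hide a valuable set only if the algorithm has made progress since the last refresh.

\begin{theorem}[Lazy Selection Guarantee]\label{thm:lazy}
However ties are broken,
\[
\flazy\ge\Big(1-(1+1/C)^{-R}\Big)\fopt\ge\frac{R}{R+C}\,\fopt,
\]
where $C$ may be chosen as follows:
\begin{enumerate}
\item[(a)] $C=k/\gamma$ for every objective;
\item[(b)] $C=\gamma^{-1}\big(\sqrt{k/T}+\sqrt{(1-\gamma)k/R}\,\big)^2$ for linear regression;
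\item[(c)] $C=\big(\sqrt{k/(\gamma T)}+(\sqrt\kappa-1)\Lambda(T)\big)^2$ if $l$ is $M$-smooth on $\Omega_{r+k}$.
\end{enumerate}
\end{theorem}

When $k=RT$ and the second term in (b) or (c) is negligible, we have $C\sim R/\gamma$. This gives the following.

\begin{cor}
Fix $\gamma$ and $\kappa$, and let $k=RT\to\infty$. If $R/\sqrt k\to\infty$ in case (b), or $R/\ln^2k\to\infty$ in case (c), then $\flazy\ge(1-e^{-\gamma}-o(1))\fopt$.
\end{cor}

\begin{rem}
Theorem~\ref{thm:lazy} allows $r>k$. In case (c), the choice $T=\lceil k/\ln^2k\rceil$ gives $C=O_\kappa(\ln^2k)$. Thus $O_\kappa(\ln^2k\,\ln(1/\epsilon))$ refreshes and $O_\kappa(k\ln(1/\epsilon))$ features yield a $(1-\epsilon)$-approximation, provided that $\kappa$ is valid at this sparsity. Theorem~6 of~\cite{EKDN} converts any guarantee of this form into a bound on the parameter error.
\end{rem}

\section{Matching Hard Instances}\label{sec:hard}

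Each case of Theorem~\ref{thm:lazy} has the right order in $k$ and $R$, and case (c) has the right constant. In this section $k=RT$. The instances satisfy their curvature bounds on all of $\bbR^p$. We state the results for unfavorable tie-breaking, and Appendix~\ref{app:ties} removes the ties by an arbitrarily small perturbation.

\begin{theorem}[Well-Conditioned Regression]\label{thm:hardsmooth}
Fix $\kappa>1$, and let $k\to\infty$ with $R=o(\ln^2k)$. There are linear regression problems with unit-norm columns and $\lambda_{\max}(\bSigma)/\lambda_{\min}(\bSigma)\le\kappa$ on which some run of Algorithm~\ref{alg:lazy} has
\[
\flazy\le(1+o(1))\,\frac{\pi^2R}{(\sqrt\kappa-1)^2\ln^2k}\,\fopt .
\]
\end{theorem}

\begin{theorem}[Regression without Restricted Smoothness]\label{thm:hardls}
For all $\gamma\in(0,1)$, $R$ and $T$, there is a linear regression problem with unit-norm columns and $\lambda_{\min}(\bSigma)\ge\gamma$ on which some run has $\flazy/\fopt=O\big(R^2/((1-\gamma)^2k)\big)$.
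\end{theorem}

\begin{theorem}[General Objectives without Restricted Smoothness]\label{thm:hardgen}
For all $\gamma\in(0,1)$, $R$ and $T$, there is a differentiable, strongly concave objective with $m/\tilde M\ge\gamma$ on which some run has $\flazy/\fopt=O\big(R/((1-\gamma)^2k)\big)$.
\end{theorem}

The implied constants in the last two theorems are absolute.

\begin{cor}[Worst-Case Ratios]\label{cor:main}
Fix $\gamma\in(0,1)$ and $\kappa>1$. Uniformly over $k=RT\ge2$, the infimum of $\flazy/\fopt$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Class of objectives & Worst-case ratio & Refreshes for a constant factor\\
\hline
$M/m\le\kappa$ (general, or regression) & $\Theta(\min\{1,R/\ln^2k\})$ & $\Theta(\ln^2k)$\\
$m/\tilde M\ge\gamma$, linear regression & $\Theta(\min\{1,R^2/k\})$ & $\Theta(\sqrt k)$\\
$m/\tilde M\ge\gamma$, general & $\Theta(R/k)$ & $\Theta(k)$\\
\hline
\end{tabular}
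\end{center}
If $R=o(\ln^2k)$, the first ratio is asymptotic to $\pi^2R/((\sqrt\kappa-1)^2\ln^2k)$.
\end{cor}

\begin{rem}
The last two rows differ because of Bessel's inequality. A regression column has a fixed amount of correlation to distribute over all rounds. For a general objective the Hessian changes along the greedy path, and the same feature can be strongly affected in every round.
\end{rem}

\begin{rem}
Partial updating can be worse than no updating. Under restricted smoothness, the set $\sfS$ of the $k$ largest entries of $|\mb g^{(\emptyset)}|$ has $f(\sfS)\ge\|\mb g_\sfS^{(\emptyset)}\|^2/(2M)\ge\fopt/\kappa$. On the instances of Theorem~\ref{thm:hardsmooth}, this beats Minoux's algorithm by an unbounded factor. The growth is slow, however: $\Lambda(T)<5$ for all $T\le10^4$.
\end{rem}

\section{Theorem Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:stale}}

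We first bound the movement of the gradient between two nested sets.

\begin{lem}\label{lem:increment}
Let $l$ be $M$-smooth on $\Omega_{r+k}$. If $\sfK\subseteq\sfL$, $\sfS\cap\sfL=\emptyset$ and $|\sfL\cup\sfS|\le r+k$, then
\[
\|\mb g^{(\sfL)}_\sfS-\mb g^{(\sfK)}_\sfS\|^2\le2(\sqrt M-\sqrt m)^2\,(f(\sfL)-f(\sfK)).
\]
\end{lem}

\begin{proof}
Work in the coordinate subspace of $\sfL\cup\sfS$. There $\psi=-l-\frac m2\|\cdot\|^2$ is convex and $\mu$-smooth, with $\mu=M-m$. Put $\mb d=\bbeta^{(\sfL)}-\bbeta^{(\sfK)}$ and $\mb w=\nabla\psi(\bbeta^{(\sfL)})-\nabla\psi(\bbeta^{(\sfK)})$, and let $a=\|\mb w_\sfL\|$ and $c=\|\mb w_\sfS\|$. Since $\mb d$ is supported on $\sfL$, the left side of the claim is $c^2$. We may assume $c>0$, which forces $\mu>0$.

Two standard inequalities for smooth convex functions~\cite[Theorem 2.1.5]{Nesterov}, together with $\ip{\mb g^{(\sfL)}}{\mb d}=0$, give
\[
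a^2+c^2\le\mu\ip{\mb w}{\mb d}\le\mu a\|\mb d\|,\qquad f(\sfL)-f(\sfK)\ge\frac m2\|\mb d\|^2+\frac{a^2+c^2}{2\mu}.
\]
In particular $a>0$. Substituting the first bound into the second and applying Cauchy--Schwarz,
\[
2(f(\sfL)-f(\sfK))\ge\frac{c^2}{\mu^2}(a^2+c^2)\Big(\frac m{a^2}+\frac M{c^2}\Big)\ge\frac{c^2(\sqrt M+\sqrt m)^2}{\mu^2}=\frac{c^2}{(\sqrt M-\sqrt m)^2}.\qedhere
\]
\end{proof}

The next lemma is a Rademacher--Menshov inequality. We need the leading constant $1/\pi$ without any orthogonality assumption, so we include a proof.

\begin{lem}\label{lem:maximal}
Let $\mb z_0,\dots,\mb z_n\in\bbR^\sfS$ and $F_0\le\dots\le F_n$ satisfy $\|\mb z_t-\mb z_s\|^2\le F_t-F_s$ for all $s\le t$. Then
\[
\sum_{j\in\sfS}\max_t\,(z_{t,j}-z_{n,j})^2\le\Lambda(n)^2(F_n-F_0).
\]
\end{lem}

\begin{proof}
We may assume $F_n-F_0=1$. Put $N=2n$ and $\mb v=\mb z_n-\mb z_0$. Extend both sequences to be constant on $n\le t\le N$, and then by $\mb z_{t+N}=\mb z_t+\mb v$ and $F_{t+N}=F_t+1$. The bound $\|\mb z_{t+h}-\mb z_t\|^2\le F_{t+h}-F_t$ still holds for $1\le h\le n$, and its right side sums to $h$ over a period.

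The sequence $\mb w_t=\mb z_t-t\mb v/N$ has period $N$. Its increments of lag $h$ are those of $\mb z$ with their mean removed. Hence
\[
E_h:=\sum_{t=0}^{N-1}\|\mb w_{t+h}-\mb w_t\|^2\le h\quad(1\le h\le n),\qquad E_{N-h}=E_h .
\]
Expand one coordinate as $w_t=\sum_{q=0}^{N-1}\hat w_q\exp(2\pi\sqrt{-1}\,qt/N)$. Parseval's identity, applied to $w_{t+h}-w_t$ and to the indicator of $q$ consecutive residues, gives
\[
\sum_{t}(w_{t+h}-w_t)^2=4N\sum_q|\hat w_q|^2\sin^2\frac{\pi hq}N,\qquad\sum_{h=1}^{N-1}\frac{\sin^2(\pi hq/N)}{\sin^2(\pi h/N)}=q(N-q).
\]
Also $\sum_{q=1}^{N-1}\frac1{q(N-q)}=2H_{N-1}/N$, where $H_{N-1}$ is the harmonic number. With a bar denoting the mean over $0\le t<N$, Cauchy--Schwarz yields
\[
\max_t(w_t-\bar w)^2\le\frac{2H_{N-1}}N\sum_qq(N-q)|\hat w_q|^2=\frac{H_{N-1}}{2N^2}\sum_{h=1}^{N-1}\frac{\sum_t(w_{t+h}-w_t)^2}{\sin^2(\pi h/N)}.
\]
Sum over coordinates and use $1/\sin^2x\le1/x^2+1$ on $(0,\pi/2]$:
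\[
\sum_j\max_t(w_{t,j}-\bar w_j)^2\le\frac{H_{N-1}}{N^2}\sum_{h=1}^nh\Big(\frac{N^2}{\pi^2h^2}+1\Big)\le\frac{H_{2n-1}(H_n+\pi^2/4)}{\pi^2}\le\Big(\frac{\ln n}\pi+1\Big)^2 .
\]
The last step uses $H_{2n-1}\le\ln n+1.7$, $H_n+\pi^2/4\le\ln n+3.5$ and the AM--GM inequality. Finally,
\[
\mb z_t-\mb z_n=(\mb w_t-\bar{\mb w})+(\bar{\mb z}-\mb z_n)+\frac{2t-N+1}{2N}\,\mb v .
\]
Here $\|\bar{\mb z}-\mb z_n\|\le\frac12$, $\|\mb v\|\le1$, and the coefficient of $\mb v$ has absolute value at most $\frac12$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stale}]
By Lemma~\ref{lem:increment}, we may apply Lemma~\ref{lem:maximal} to $\mb z_t=\mb g_\sfS^{(\sfL_t)}$ and $F_t=2(\sqrt M-\sqrt m)^2f(\sfL_t)$. By~\eqref{eq:basic} and the triangle inequality,
\[
\sqrt{2m\,f(\sfS\mid\sfL_n)}\le\|\mb z_n\|\le\Big(\sum_{j\in\sfS}z_{t(j),j}^2\Big)^{1/2}+\Lambda(n)\sqrt{F_n-F_0}.
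\]
Now use $z_{t(j),j}^2\le2\tilde M\sigma(j\mid\sfL_{t(j)})$ and divide by $\sqrt{2m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lazy}}

Let $\sfL^i$ be the selected set after round $i$, and let $\sfS^*$ be optimal. Define
\[
\sfS_i=\sfS^*\setminus\sfL^i,\qquad\Delta_i=f(\sfL^i)-f(\sfL^{i-1}),\qquad B_i=\fopt-f(\sfL^i).
\]
By monotonicity, $B_i\le f(\sfS_i\mid\sfL^i)$.

\begin{lem}\label{lem:keys}
At the end of round $i$, the key of each unselected feature is its score at one of the $T+1$ sets held during that round, and it is at most $\Delta_i/T$.
\end{lem}

\begin{proof}
The first claim is immediate. An examined feature is either selected or left with a key smaller than some other key. So the largest key of an unselected feature never increases from one iteration of the inner loop to the next. Let $\tau$ be its final value. When a feature is selected, its current score is at least every remaining key, hence at least $\tau$. By~\eqref{eq:score}, $\Delta_i\ge T\tau$.
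\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
Since $\Delta_i=B_{i-1}-B_i$, an inequality $B_i\le C_i\Delta_i$ implies $B_i\le B_{i-1}/(1+1/C_i)$. It therefore suffices to find such $C_i$ with $\prod_i(1+1/C_i)\ge(1+1/C)^R$. The second bound in the theorem follows from the first by Bernoulli's inequality.

(a) The first feature selected in round $i$ has the largest score at $\sfL^{i-1}$. By~\eqref{eq:basic} and~\eqref{eq:score}, $B_i\le B_{i-1}\le(k/\gamma)\Delta_i$.

(b) Rescale $\mb X$ so that $\tilde M=1$ and $m=\gamma$. Let $\mb Q_i=\mb P_{\sfL^i}-\mb P_{\sfL^{i-1}}$. These are mutually orthogonal projections with $\|\mb Q_i\mb y\|^2=2\Delta_i$. If $\sfL^{i-1}\subseteq\sfL\subseteq\sfL^i$, then~\eqref{eq:ls} gives
\[
|g_j^{(\sfL)}-g_j^{(\sfL^i)}|=|\ip{\mb X_j}{(\mb P_{\sfL^i}-\mb P_\sfL)\mb y}|\le\|\mb Q_i\mb X_j\|\sqrt{2\Delta_i}.
\]
Put $a_i=\sum_{j\in\sfS_i}\|\mb Q_i\mb X_j\|^2$. By Lemma~\ref{lem:keys} and~\eqref{eq:score}, $\|\mb g^{(\sfL^i)}_{\sfS_i}\|\le\sqrt{2\Delta_i}\,(\sqrt{k/T}+\sqrt{a_i})$. So by~\eqref{eq:basic} we may take $C_i=\gamma^{-1}(\sqrt{k/T}+\sqrt{a_i})^2$.

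For $j\notin\sfL^i$, the residual column equals $\mb X\mb v$ for an $(r+1)$-sparse $\mb v$ with $v_j=1$, so its squared norm is at least $\gamma$. Hence $\sum_{i'\le i}\|\mb Q_{i'}\mb X_j\|^2\le1-\gamma$, and summing over $j\in\sfS^*$ gives $\sum_ia_i\le(1-\gamma)k$. The function $x\mapsto\ln(1+1/x)$ is convex and decreasing, and $C_i$ is a concave increasing function of $a_i$. Thus $\ln(1+1/C_i)$ is convex and decreasing in $a_i$, and Jensen's inequality gives the claim.

(c) Apply Theorem~\ref{thm:stale} to $\sfS_i$ and the chain of sets held in round $i$. By Lemma~\ref{lem:keys}, the final keys of $\sfS_i$ sum to at most $k\Delta_i/T$. Hence $B_i\le C\Delta_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hardsmooth}}

All three hard instances have the same layout. There are ordered groups $\sfA_1,\dots,\sfA_R$ of $n$ \emph{decoys} each, followed by a group $\sfA_{R+1}$ of at most $k$ \emph{targets}. There are also $k$ \emph{null} features. A null feature enters $l$ only through a separate term $-\beta_j^2/2$, so it has score zero and affects no other score. We omit null coordinates from all formulas. Let $\sfL_{i,t}$ consist of $\sfA_1,\dots,\sfA_{i-1}$ and the first $t$ decoys of $\sfA_i$.

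\begin{lem}\label{lem:trap}
Suppose that $n\le T$ and that the following hold for each $i\le R$.
\begin{enumerate}
\item[(T1)] At $\sfL_{i,0}$, all features of $\sfA_i\cup\dots\cup\sfA_{R+1}$ have the same score $\tau_i>0$.
\item[(T2)] The $t$-th decoy of $\sfA_i$ has score at least $\tau_i$ at $\sfL_{i,t-1}$.
\item[(T3)] Each $j\in\sfA_{i+1}\cup\dots\cup\sfA_{R+1}$ has zero gradient at $\sfL_{i,t}$ for some time $t=t_i(j)<n$.
\end{enumerate}
Then some run of Algorithm~\ref{alg:lazy} has $\flazy=f(\sfA_1\cup\dots\cup\sfA_R)$.
\end{lem}

\begin{proof}
Suppose that round $i$ starts from $\sfL_{i,0}$ together with some null features. All non-null keys then equal $\tau_i$. For $t=0,\dots,n-1$, examine first the features with $t_i(j)=t$ and then decoy $t+1$ of $\sfA_i$. The former receive key zero and are not selected, because that decoy still has key $\tau_i$. The decoy is selected by (T2). Once $\sfA_i$ is exhausted all keys are zero, and null features can complete the round.
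\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardsmooth}]
In each round a logarithmic spike will sweep across the features and cancel their gradients one after another. Different rounds will use disjoint frequencies, so that their effects on the condition number do not accumulate.

Fix $\kappa_0\in(1,\kappa)$. Put $M_0=\sqrt{\kappa_0}$, $m_0=1/M_0$ and $\rho=\sqrt{M_0+m_0-2}$, so that $\rho^2/m_0=(\sqrt{\kappa_0}-1)^2$. Let $k$ be large, and set
\[
\lambda=\ln k,\qquad D=\lfloor k/\lambda^3\rfloor,\qquad W=\lceil D/\sqrt\lambda\,\rceil,\qquad n=D+4W .
\]
Then $n=(1+o(1))D$ and $n\le\min\{2D,T\}$.

\paragraph{Step 1: the spike.}
By the prime number theorem, we can choose distinct primes $a_1,\dots,a_R$ in $(\lambda^3,2\lambda^3]$. Let $\Xi$ be the set of integers in $[\lambda,D/(5\lambda^3)]$ that are divisible by none of them. Define
\[
h=\sum_{\xi\in\Xi}\frac1\xi,\qquad\phi(x)=\frac1h\sum_{\xi\in\Xi}\frac{\cos(2\pi\xi x/D)}{\xi}.
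\]
The excluded multiples contribute at most $R(1+\lambda)/\lambda^3=o(1)$ to the harmonic sum, so $h=(1-o(1))\lambda$. Also $|\phi|\le\phi(0)=1$. The integers $a_i\xi$, for $i\le R$ and $\xi\in\pm\Xi$, are distinct, nonzero and smaller than $D/2$ in absolute value. They are therefore distinct and nonzero modulo $D$.

Let $\bPhi_i$ be the $D\times n$ matrix with rows indexed by $\omega\in\{0,\dots,D-1\}$ and with the following columns, in order:
\begin{enumerate}
\item[(i)] $W$ copies of $\phi(a_i\omega)/W$;
\item[(ii)] the columns $\phi(a_i\omega-s)-\phi(a_i\omega-s+1)$ for $s=1,\dots,D$;
\item[(iii)] $W$ copies of $-\phi(a_i\omega)/W$;
\item[(iv)] for each residue $q$ modulo $W$, the two columns $\pm\sqrt{(1-\phi(a_i\omega)^2)/W}\cdot1[\omega\equiv q \bmod W]$.
\end{enumerate}
Every row of $\bPhi_i$ sums to zero. For $0\le s\le D$, the first $W+s$ entries of row $\omega$ sum to $\phi(a_i\omega-s)$, which equals $1$ when $s=a_i\omega\bmod D$. Every row has the same squared norm
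\[
\nu=\frac2W+\sum_{x=1}^D(\phi(x)-\phi(x-1))^2,
\]
which does not depend on $i$.

\paragraph{Step 2: norm estimates.}
Let $\bPhi=[\bPhi_1,\dots,\bPhi_R]$. Let $\bPhi^\circ$ be obtained from it by setting all columns not of type (ii) to zero. With $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x/D)$, the entry of type (ii) with indices $(i,\omega,s)$ is
\[
\sum_{\xi\in\pm\Xi}\frac{1-\mathrm e(\xi)}{2h|\xi|}\,\mathrm e(a_i\xi\omega)\,\mathrm e(-\xi s).
\]
As $(i,\xi)$ varies, the vectors $(\mathrm e(a_i\xi\omega))_\omega$ are orthogonal to one another and to $\one$. The vectors $(\mathrm e(-\xi s))_s$, placed in block $i$, are also mutually orthogonal. All of these have norm $\sqrt D$. Since $|1-\mathrm e(\xi)|\le2\pi|\xi|/D$, we obtain
\begin{equation}\label{eq:phinorm}
\|\bPhi^\circ\|\le\pi/h,\qquad\one^\top\bPhi^\circ=\mb 0 .
\end{equation}
The vectors $(\phi(a_i\omega))_\omega$ are orthogonal for different $i$, with squared norm $\frac D{2h^2}\sum_{\xi\in\Xi}\xi^{-2}\le D/(h^2\lambda)$. So the columns of types (i) and (iii) form a matrix of squared norm at most $2D/(Wh^2\lambda)=o(h^{-2})$. For fixed $i$, different pairs of type (iv) have disjoint supports. So all columns of that type form a matrix of squared norm at most $2R\lceil D/W\rceil/W=o(h^{-2})$. Therefore
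\begin{equation}\label{eq:phierr}
\|\bPhi-\bPhi^\circ\|=o(1/h),\qquad R\nu\le\|\bPhi\|^2=O(h^{-2}).
\end{equation}

\paragraph{Step 3: the regression problem.}
We give each feature $j$ a location $\omega_j\in\{0,\dots,D-1\}$. The $t$-th decoy of each group has location $t\bmod D$. There are $N=\lfloor\rho^2h^2/\pi^2\rfloor$ targets at each location, so $|\sfA_{R+1}|=ND\le k$.

If $s$ is the $t$-th decoy of $\sfA_i$ and $j$ lies in a later group, let $E_{js}=\bPhi_i(\omega_j,t)$. All other entries of $\mb E$ are zero. Put $v_i=(1-\nu)^{i-1}$. By~\eqref{eq:phierr}, $v_i=1-o(1)$ uniformly in $i\le R+1$.

Let $\mb V$ be block diagonal, with block $v_i\mb I$ on $\sfA_i$ for $i\le R$ and block $c\,(\mb I-(1-m_0)\mb J)$ on the targets. Here $\mb J$ is the projection onto constant vectors, and $c=1+o(1)$ is chosen so that the diagonal of this block equals $v_{R+1}$. Define the problem by
\[
\bSigma=(\mb I+\mb E)\mb V(\mb I+\mb E)^\top,\qquad\mb X^\top\mb y=\one .
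\]
For $j\in\sfA_i$ we have $\Sigma_{jj}=v_i+\nu\sum_{i'<i}v_{i'}=1$, so the columns have unit norm.

\paragraph{Step 4: the condition number.}
The rows of $\mb E$ in one decoy group are rows of $\bPhi$, each used at most twice, with some columns set to zero. Hence all decoy rows together have norm at most $\sqrt{2R}\,\|\bPhi\|$. This is $o(1)$ because $R=o(\lambda^2)$.

Let $\mb G$ consist of the rows of $\bPhi^\circ$, each repeated $N$ times. By~\eqref{eq:phinorm}, $\|\mb G\|\le\rho$ and $\one^\top\mb G=\mb 0$. By~\eqref{eq:phierr}, $\mb G$ is within $o(1)$ of the block of $\mb E$ with target rows and decoy columns. Thus $\bSigma$ is within $o(1)$ in operator norm of
\[
\bSigma_0=\begin{pmatrix}\mb I&\mb G^\top\\ \mb G&\mb I+\mb G\mb G^\top-(1-m_0)\mb J\end{pmatrix}.
\]
The vector $\one_{\sfA_{R+1}}$ is an eigenvector of $\bSigma_0$ with eigenvalue $m_0$. On its orthogonal complement, the singular value decomposition of $\mb G$ splits $\bSigma_0$ into an identity and blocks $\left(\begin{smallmatrix}1&x\\x&1+x^2\end{smallmatrix}\right)$ with $0\le x\le\rho$. Such a block has determinant $1$ and trace at most $M_0+m_0$, so its eigenvalues lie in $[m_0,M_0]$. The null features contribute the eigenvalue $1$. The condition number of the problem is therefore at most $\kappa_0+o(1)<\kappa$.

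\paragraph{Step 5: the run.}
Let $\sfL=\sfL_{i,t}$ and $\mb U=\mb I+\mb E$, which is unit lower triangular. We have $\bSigma_{\sfL\sfL}=\mb U_{\sfL\sfL}\mb V_{\sfL\sfL}\mb U_{\sfL\sfL}^\top$, and $\bSigma_{j\sfL}=\mb E_{j\sfL}\mb V_{\sfL\sfL}\mb U_{\sfL\sfL}^\top$ for $j\notin\sfL$. The zero row sums give $\mb U_{\sfL\sfL}\one=\one$. It follows that
\[
g_j^{(\sfL)}=1-\sum_{s\in\sfL}E_{js},\qquad\|\bar{\mb X}_j\|^2=1-\sum_{s\in\sfL}V_{ss}E_{js}^2,\qquad f(\sfL)=\sum_{s\in\sfL}\frac1{2V_{ss}} .
\]
At $\sfL_{i,0}$, every unselected feature has gradient $1$ and $\|\bar{\mb X}_j\|^2=v_i$. A decoy of $\sfA_i$ keeps these values until it is selected. This proves (T1) and (T2), and the partial sums in Step~1 give (T3).

By Lemma~\ref{lem:trap}, some run has $\flazy=(1+o(1))RD/2$. Optimizing $l$ along the direction $\one_{\sfA_{R+1}}$ gives $\fopt\ge ND/(2m_0+o(1))$. Hence
\[
\frac{\flazy}{\fopt}\le(1+o(1))\frac{Rm_0}{N}=(1+o(1))\frac{\pi^2R}{(\sqrt{\kappa_0}-1)^2\ln^2k}.
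\]
Since $\kappa_0<\kappa$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hardls}}

The last two constructions share some notation. The group size $n$ is a multiple of $8$, and there are $2\lfloor k/2\rfloor$ targets. In both cases we show that $\flazy/\fopt\le2Rn/k$. This holds for any instance if $n>T$. So we assume $n\le T$, and in particular $|\sfA_{R+1}|\ge7k/8$.

Within each group, give the features alternating signs $\chi_j=+1,-1,+1,\dots$. Let $\bchi_i$ be the vector with entries $\chi_j$ on $\sfA_i$ and zeros elsewhere, and let $\bchi_{>i}=\sum_{i'>i}\bchi_{i'}$. Let $\zeta$ be the $n$-periodic function that takes the values $0,1,-1,0$ at $0,n/4,3n/4,n$ and is linear in between. Its slopes are $\pm4/n$. We aim for the gradients
\begin{equation}\label{eq:wave}
\mb g^{(\sfL_{i,t})}=\one-\one_{\sfL_{i,t}}-\zeta(t)\,\bchi_{>i}.
\end{equation}
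Condition (T3) follows once~\eqref{eq:wave} holds at $t=n/4$ and $t=3n/4$.

\begin{proof}[Proof of Theorem~\ref{thm:hardls}]
Set
\[
\delta=\frac{1-\gamma}2,\qquad n=8\Big\lceil\frac{2R}{\delta^2}\Big\rceil,\qquad\theta=4\sqrt{\frac R{\delta n}},\qquad v_i=1-\frac{(i-1)\delta}R .
\]
Then $\theta^2\le\delta$, and $v_i\ge1-\delta$ for $i\le R+1$. Take an orthonormal system with two vectors $\mb p_j,\mb q_j$ for each feature. Writing $s(i,t)$ for the $t$-th decoy of $\sfA_i$, define
\[
\mb c_i=\frac{\sqrt n}4\sum_{t=1}^n\big(\zeta(t)-\zeta(t-1)\big)\mb q_{s(i,t)},\qquad\mb w_i=\sqrt{\delta/R}\,\sum_{i'<i}\mb c_{i'} .
\]
The vectors $\mb c_i$ are orthonormal. For $j\in\sfA_i$, let
\[
\mb o_j=\sqrt{v_i-\theta^2v_i^2}\;\mb p_j+\theta v_i\,\mb q_j,\qquad\mb X_j=\mb o_j+\chi_j\mb w_i .
\]
Then $\|\mb o_j\|^2=v_i$ and $\|\mb X_j\|=1$. The components along the $\mb p_j$ show that $\lambda_{\min}(\bSigma)\ge1-2\delta=\gamma$. Choose $\mb y$ with $\mb X^\top\mb y=\one$.

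Let $\sfL=\sfL_{i,t}$ with $t$ even, and give each $s\in\sfL$ the coefficient $1/\|\mb o_s\|^2$. The signs cancel in pairs, so the fitted vector is $\hat{\mb y}=\sum_{s\in\sfL}\mb o_s/\|\mb o_s\|^2$. It satisfies
\[
\ip{\mb o_j}{\hat{\mb y}}=1[j\in\sfL],\qquad\ip{\mb c_{i'}}{\hat{\mb y}}=\frac{\theta\sqrt n}4\,\zeta(t)\,1[i'=i],\qquad\ip{\mb w_{i'}}{\hat{\mb y}}=\zeta(t)\,1[i'>i].
\]
So the gradient $\one-\mb X^\top\hat{\mb y}$ equals the right side of~\eqref{eq:wave}. It vanishes on $\sfL$, so $\hat{\mb y}$ is the least squares fit. Thus~\eqref{eq:wave} holds for all even $t$, which gives (T3).

For (T1), all unselected features have gradient $1$ at $\sfL_{i,0}$. For each of them, $\mb X_j-\chi_j\mb w_i$ has squared norm $v_i$ and is orthogonal to $\mb w_i$ and to all selected columns. Hence $\|\bar{\mb X}_j\|^2=v_i+\|\mb w_i-\mb P_{\sfL_{i,0}}\mb w_i\|^2$ does not depend on $j$.

Residual norms can only decrease. So for (T2) it suffices to show that each decoy has gradient at least $1$ when its turn comes. Let $t$ be even, and let $s$ and $j$ be the next two decoys after $\sfL=\sfL_{i,t}$. Both have gradient $1$ at $\sfL$. Their residual columns are $\mb o_s+\bar{\mb w}$ and $\mb o_j-\bar{\mb w}$, where $\bar{\mb w}=\mb w_i-\mb P_\sfL\mb w_i$ is orthogonal to $\mb o_s$ and $\mb o_j$. After $s$ is added, the gradient of $j$ is
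\[
1-\frac{\ip{\bar{\mb X}_j}{\bar{\mb X}_s}}{\|\bar{\mb X}_s\|^2}=1+\frac{\|\bar{\mb w}\|^2}{\|\bar{\mb X}_s\|^2}\ge1 .
\]

By Lemma~\ref{lem:trap}, some run has $\flazy=\sum_{i\le R}n/(2v_i)\le Rn/(2v_{R+1})$. Giving every target the coefficient $1/v_{R+1}$ shows that $\fopt\ge|\sfA_{R+1}|/(2v_{R+1})$. The ratio is at most $2Rn/k=O(R^2/(\delta^2k))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hardgen}}

\begin{proof}
We now realize~\eqref{eq:wave} with a group size that does not depend on $R$. Set $\delta=(1-\gamma)/4$ and $n=8\lceil8/\delta^2\rceil$. The objective will be
\begin{equation}\label{eq:genl}
l(\bbeta)=\ip{\one}{\bbeta}-\frac{1-\delta}2\|\bbeta\|^2-\Psi(\bbeta),
\end{equation}
where $\Psi$ is a convex function with prescribed values and gradients at finitely many points.

\paragraph{Step 1: the data.}
Each data point $a$ has a position $\mb x_a$ and a time $t_a$, and there are two kinds.
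\begin{itemize}
\item A \emph{path point} has time $t\in\{0,\dots,Rn\}$. Its position is the indicator of the first $t$ decoys.
\item A \emph{side point} has time $(i-1)n$ for some $i\le R$. Its position is the indicator of $\sfL_{i,0}\cup\{j\}$, for a non-null feature $j\notin\sfL_{i,1}$.
\end{itemize}
All positions are distinct. Put $i_a=\lfloor t_a/n\rfloor+1$, $\zeta_a=\zeta(t_a)$ and $\mb z_a=\zeta_a\bchi_{>i_a}$. The vector $\mb z_a$ vanishes on the support of $\mb x_a$. Define an affine function $\ell_a$ and a quadratic $Q_a$ by
\begin{align*}
\ell_a(\mb x_a+\mb v)&=\frac\delta2\|\mb x_a\|^2+\ip{\delta\mb x_a+\mb z_a}{\mb v},\\
Q_a(\mb x_a+\mb v)&=\ell_a(\mb x_a+\mb v)+\delta\|\mb v\|^2+\frac\delta2\ip{\bchi_{>i_a}}{\mb v}^2+\frac\delta2\sum_{i=1}^{R+1}\ip{\bchi_i}{\mb v}^2 .
\end{align*}
The Hessian of $Q_a$ depends on $a$, but its diagonal entries never exceed $4\delta$.

\paragraph{Step 2: $Q_b>\ell_a$ everywhere when $a\ne b$.}
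Let $d=\|\mb x_a-\mb x_b\|^2\ge1$ and $\eta=|t_a-t_b|/n$. Since $|t_a-t_b|\le d+1$, we have $\eta\le2d/n$. At $\mb x_b$, the difference $Q_b-\ell_a$ has value $\delta d/2-\ip{\mb z_a}{\mb x_b}$ and gradient
\[
\delta(\mb x_b-\mb x_a)+(\zeta_b-\zeta_a)\bchi_{>i_b}+\zeta_a(\bchi_{>i_b}-\bchi_{>i_a}).
\]
Up to sign, $\bchi_{>i_b}-\bchi_{>i_a}$ is a sum of $|i_a-i_b|$ distinct vectors $\bchi_i$. Pair the three terms of the gradient with the three quadratic terms of $Q_b$ and complete the squares. This gives, everywhere,
\begin{equation}\label{eq:gap}
Q_b-\ell_a\ge\frac{\delta d}4-\ip{\mb z_a}{\mb x_b}-\frac{(\zeta_b-\zeta_a)^2+\zeta_a^2\,|i_a-i_b|}{2\delta}.
\end{equation}
If a multiple of $n$ lies in the closed interval between $t_a$ and $t_b$, then $|\zeta_a|\le4\eta$. We bound the three error terms as follows.
\begin{itemize}
\item We have $|\zeta_b-\zeta_a|\le\min\{2,4\eta\}$, so $(\zeta_b-\zeta_a)^2\le8\eta$.
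\item If $i_a\ne i_b$, then $\zeta_a^2\le\min\{1,4\eta\}$ and $|i_a-i_b|\le\eta+1$. So $\zeta_a^2|i_a-i_b|\le5\eta$ in all cases.
\item The alternating signs give $|\ip{\bchi_{>i_a}}{\mb x_b}|\le1$. This inner product is zero unless $i_b>i_a$ or $b$ is a side point, and in both cases $|\zeta_a|\le4\eta$. So $|\ip{\mb z_a}{\mb x_b}|\le4\eta\le\eta/\delta$.
\end{itemize}
The right side of~\eqref{eq:gap} is therefore at least $\delta d/4-15d/(\delta n)$. This is positive because $n\ge64/\delta^2$.

\paragraph{Step 3: interpolation.}
Let $\Psi$ be the convex envelope of $\min_aQ_a$. Explicitly, $\Psi(\bbeta)$ is the infimum of $\sum_q\mu_qQ_{a_q}(\bbeta_q)$ over all finite convex combinations $\bbeta=\sum_q\mu_q\bbeta_q$ and all choices of data points $a_q$. By Step~2,
\begin{equation}\label{eq:sandwich}
\ell_a\le\Psi\le Q_a\qquad\text{for every }a .
\end{equation}
Shifting all the $\bbeta_q$ by $\pm x\mb e_j$, where $\mb e_j$ is a coordinate vector, shows that
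\[
\Psi(\bbeta+x\mb e_j)+\Psi(\bbeta-x\mb e_j)-2\Psi(\bbeta)\le4\delta x^2 .
\]
So on each coordinate line, $\Psi$ is convex and $\Psi-2\delta x^2$ is concave. It is therefore differentiable and $4\delta$-smooth along that line. A finite convex function with all partial derivatives is differentiable~\cite[Theorem 25.2]{Rockafellar}. Hence~\eqref{eq:genl} has parameters $m=1-\delta$ and $\tilde M=1+3\delta$, and $m/\tilde M\ge1-4\delta=\gamma$.

\paragraph{Step 4: the run.}
By~\eqref{eq:sandwich}, $\Psi$ and $\ell_a$ have the same value and gradient at $\mb x_a$. Thus
\[
l(\mb x_a)=\tfrac12\|\mb x_a\|^2,\qquad\nabla l(\mb x_a)=\one-\mb x_a-\mb z_a .
\]
This gradient vanishes on the support of $\mb x_a$, so $\mb x_a$ maximizes $l$ on its support. The path points give~\eqref{eq:wave} for all $t$, and hence (T3). Every feature that appears in (T1) or (T2) has gradient $1$. Adding it leads to a path point or a side point, so its marginal gain is $\frac12$. Thus (T1) and (T2) hold for both scores, and some run has $\flazy=Rn/2$.

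Finally, the upper bound in~\eqref{eq:sandwich} for the point $\mb x_a=\mb 0$ gives $\Psi(\one_{\sfA_{R+1}})\le\delta|\sfA_{R+1}|$. Hence $\fopt\ge(1-\delta)|\sfA_{R+1}|/2\ge k/4$. The ratio is at most $2Rn/k=O(R/(\delta^2k))$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
With $k=RT$, cases (c), (b) and (a) of Theorem~\ref{thm:lazy} give $C=O_\kappa(R+\ln^2k)$, $C=O_\gamma(R+k/R)$ and $C=k/\gamma$. The bound $R/(R+C)$ then yields the three lower bounds. If $R=o(\ln^2k)$, case (c) gives $R+C\sim(\sqrt\kappa-1)^2\pi^{-2}\ln^2k$, which matches Theorem~\ref{thm:hardsmooth}.

Every ratio is at most $1$, so Theorems~\ref{thm:hardls} and~\ref{thm:hardgen} give the last two upper bounds. Suppose that the first ratio, multiplied by $\ln^2k/R$, tended to infinity along some sequence. Then $R=o(\ln^2k)$ along that sequence, which contradicts Theorem~\ref{thm:hardsmooth}.
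\end{proof}

\section{Conclusions}

We have determined the worst-case cost of lazy evaluation in greedy feature selection, for every number of equally spaced refreshes. The submodularity ratio does not decide this cost. Restricted smoothness reduces the number of refreshes needed from order $k$ to order $\log^2k$, and the structure of least squares alone reduces it to order $\sqrt k$.

Our hard instances concern Algorithm~\ref{alg:lazy} and do not bound the query complexity of subset selection. We have not analyzed adaptive or random refresh times, nor found the exact dependence on $\gamma$ in the last two rows of Corollary~\ref{cor:main}. The objective of Theorem~\ref{thm:hardgen} is built by interpolation, and we do not know whether a generalized linear model can behave as badly.

\appendix
\section{Removing Ties}\label{app:ties}

Fix one of the two scores. We perturb each hard instance so that every tie-breaking rule produces the run of Lemma~\ref{lem:trap}. The perturbations can be arbitrarily small. Their effect on the parameters is absorbed by starting from a slightly larger $\gamma$ or a slightly smaller $\kappa$.

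First give the null features small, distinct, positive scores by adding linear terms. It then suffices to lower the keys at each $\sfL_{i,0}$ slightly, so that they decrease strictly in the order of examination. The first decoy of $\sfA_i$ keeps the key $\tau_i$. If the scores later in the round are unchanged, every decision in that round rests on a strict inequality.

\paragraph{Linear regression.}
Treat the rounds $i=1,\dots,R$ in turn. Let $s$ be the first decoy of $\sfA_i$. Keeping $\mb y$ fixed, replace $\mb X_j$ by $\mb X_j-\epsilon_j\mb X_s$ for each non-null $j\notin\sfL_{i,1}$. Once $s$ is selected, all spans and residual columns are as before, so no later score changes.

At $\sfL_{i,0}$, the gradient of $j$ becomes $1-\epsilon_j$, and its FS score becomes $(1-\epsilon_j)^2/(2\|\bar{\mb X}_j-\epsilon_j\bar{\mb X}_s\|^2)$. The vectors $\bar{\mb X}_j$ and $\bar{\mb X}_s$ are distinct and have equal norms, so either score has negative derivative at $\epsilon_j=0$. Suitable small $\epsilon_j>0$ therefore produce any desired order of keys. We take them small enough to preserve the strict inequalities of the earlier rounds.

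\paragraph{General objectives.}
The finitely many inequalities in Step~2 of the proof of Theorem~\ref{thm:hardgen} hold with a positive margin, and each $Q_b$ is strongly convex. They therefore survive small changes to the prescribed values and gradients of $\Psi$. For FS, raise the values at the side points. For OMP, raise the gradient entries outside $\sfL_{i,1}$ at the path point $\one_{\sfL_{i,0}}$. In either case the keys can be lowered independently, and the scores computed later in the round are unchanged.

\end{document}
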